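\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\def\qed{\hfill \mbox{\rule{0.5em}{0.5em}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Limits of Norm-Based Splitting for Rare Events of Semimartingale Reflecting Brownian Motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a $d$-dimensional semimartingale reflecting Brownian motion (SRBM) with negative drift and nonsingular $\mathcal M$-matrix reflection. The probability that the sum of its coordinates reaches $n$ before it returns near the origin decays at an exponential rate $\gamma$. Leder, Liu and Wang estimate this probability by splitting, using a subsolution obtained from a rescaled norm. For every $d\ge6$ and $\delta>0$ we construct such an SRBM for which no norm gives a subsolution with value above $\delta\gamma$ at the origin. Neither does a minimum of fewer than $2^{\lfloor (d-1)/5\rfloor}$ convex functions, while a minimum of exactly that many norms attains $(1-\delta)\gamma$. For large $d$, a second construction rules out every monotone real circuit with at most $\exp(d^{1/13})$ gates. For nondecreasing level functions in these classes, the obstruction extends to fixed-level splitting and RESTART with arbitrary thresholds and offspring numbers. For large $n$, the expected number of particles times the second moment is at least $e^{-(1+\delta)\gamma n}$, against $e^{-\gamma n+o(n)}$ for standard Monte Carlo.
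\end{abstract}
\tableofcontents

\section{Introduction}
Queue lengths, inventories and population sizes cannot become negative, and their diffusion models are kept in an orthant by reflection. The basic example is the semimartingale reflecting Brownian motion (SRBM) of Harrison and Reiman \cite{HR}. A stable SRBM seldom travels far from the origin, and the probability of such an excursion is governed by a variational problem. This problem was solved in two dimensions by Avram, Dai and Hasenbein \cite{ADH}. It is much harder in higher dimensions, which makes simulation attractive.

A splitting algorithm replicates a simulated particle whenever a chosen function of its position crosses a threshold. Dean and Dupuis \cite{DD09,DD11} showed how to choose this function from a subsolution $\bar T$ of the variational problem. If the probability is $e^{-\gamma n+o(n)}$, their theory gives an effort of $e^{(\gamma-\bar T(0))n+o(n)}$ for a fixed relative error. Thus $\bar T(0)/\gamma$ is the fraction of the Monte Carlo exponent that is saved. The solution of the variational problem saves all of it, and the appeal of the method is that much simpler functions often do as well. For Jackson networks an affine function suffices \cite{DD09,BLS}.

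Leder, Liu and Wang \cite{LLW} brought this approach to SRBMs. In dimensions three and higher they assume a negative drift and an $\mathcal M$-matrix reflection, and obtain a subsolution by rescaling a monotone norm. They show that the saving is positive, and propose the search for subsolutions closer to the solution as a direction for further work.

It has long been known that a particular choice of levels can fail. Glasserman, Heidelberger, Shahabuddin and Zajic \cite{GHSZ} showed that efficiency requires the cheapest way to each level to agree with the cheapest way to the target. C\'erou, Martel and Rousset \cite{CMR} analyze the loss caused by a given level function in adaptive splitting for small noise diffusions. Such results leave room for a better function of the same simple form. We know of no earlier example that excludes all norms, or of an earlier lower bound on the size of a useful subsolution for an SRBM.

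We give such examples under the hypotheses of \cite{LLW}. Fix $\delta>0$. In every dimension $d\ge6$ there is an SRBM for which a minimum of fewer than $2^{\lfloor(d-1)/5\rfloor}$ convex functions saves at most a fraction $\delta$ of the exponent, while a minimum of that many norms saves at least $1-\delta$ (Theorem \ref{th:pair}). In particular, the positive saving of \cite{LLW} cannot be raised to a fixed fraction by any choice of norm or scaling, even in dimension six. For large $d$ there is an SRBM for which every formula made of at most $\exp(d^{1/13})$ nondecreasing binary operations saves at most $\delta$ (Theorem \ref{th:clique}). For nondecreasing level functions, both lower bounds remain true if the subsolution requirement is dropped and the thresholds and offspring numbers are fixed arbitrarily (Theorem \ref{th:alg}).

The main step is to make an SRBM imitate a system of irreversible production rules, similar to a Petri net with resets \cite{DFS}. Any useful level function must then separate two combinatorial families of states. Deriving a lower bound from such a separation follows the interpolation method of proof complexity \cite{Kra,Pud}, and the circuit bound we use is Pudl\'ak's \cite{Pud}. Lower bounds of a similar spirit for Lyapunov functions of switched systems appear in \cite{AJ}.

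Section \ref{sec:PF} sets up the problem, and Section \ref{sec:LD} records the large deviation estimates we need. Section \ref{sec:vp} contains the construction and the results on subsolutions. Splitting algorithms are treated in Section \ref{sec:split}, and the smallest example is written out in Section \ref{sec:ex}. A discussion follows in Section \ref{sec:disc}, and the proofs are collected in Section \ref{sec:proofs}.

We use the following notation. Inequalities between vectors hold coordinatewise, and $h$ is nondecreasing if $u\le u'$ implies $h(u)\le h(u')$. We write $|u|$ for the Euclidean norm, $|u|_A^2=\langle u,Au\rangle$, $\|u\|=\max_i|u_i|$ and $\|f\|_t=\sup_{s\le t}\|f(s)\|$. The unit vectors are $e_i$, the indicator vector of a set $S$ is $\one_S$, and $\one$ is a vector of ones, written $\ee$ when it lies in $\RR^d$. The identity matrix is $\II$, and $R_j$ is the $j$th column of $R$.

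\section{Problem formulation}\label{sec:PF}
All SRBMs in this paper have data $(\theta,\Sigma,R)$ satisfying Assumption 4.2 of \cite{LLW}, which we recall.

\begin{assumption}\label{as}
The covariance $\Sigma$ is positive definite, $\theta<0$, and $R$ is a nonsingular $\mathcal M$-matrix. That is, its off-diagonal entries are nonpositive and its eigenvalues have positive real parts.
\end{assumption}

For each c\`adl\`ag $\psi$ with $\psi(0)\ge0$ there is then a unique $\phi=\psi+R\eta\ge0$ with $\eta$ nondecreasing, $\eta(0)=0$ and $\int\phi_i\,d\eta_i=0$ for all $i$. We call $\eta$ the regulator and write $\phi=\Gamma(\psi)$. For some $\kappa=\kappa(R)$,
\begin{equation}\label{lip}
\|\Gamma(\psi)-\Gamma(\psi')\|_t\le\kappa\|\psi-\psi'\|_t,\qquad t\ge0;
\end{equation}
see \cite{HR} and \cite[Chapter 14]{Whitt}.

Let $X$ be a driftless Brownian motion with covariance $\Sigma$, and put $\xi_n(t)=\theta t+X(nt)/n$. The simulated process is
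\[
Z_n=\Gamma\big(z/n+\xi_n([\,\cdot\,]_n)\big).
\]
Here either $[t]_n=t$, which gives the scaled SRBM, or $[t]_n=(\Delta/n)\lfloor nt/\Delta\rfloor$, which gives its Euler scheme with step $\Delta=\Delta(n)\in(0,1]$. Our estimates hold in both cases, uniformly in $\Delta$.

Given $\epsilon\in(0,1)$ and a linear function $\ell$ with positive coefficients, let
\[
A_n=\{u\in\RR^d_+:\ell(u)\le\epsilon/n\},\qquad B=\{u\in\RR^d_+:\ell(u)\ge1\}.
\]
The point $z\in\RR^d_+$ is fixed, with $\ell(z)>\epsilon$. Let $\tau_n$ be the first time $Z_n$ is in $A_n\cup B$, and let $p_n(u)$ be the probability that $Z_n(\tau_n)\in B$ when $Z_n(0)=u$. We wish to estimate $p_n=p_n(z/n)$.

\begin{remark}\label{rem:scale}\rm
In \cite{LLW}, $\ell(u)=\sum_iu_i$. A general $\ell$ is only a change of units. If $\Lambda$ is the diagonal matrix of its coefficients, then $u\mapsto\Lambda u$ gives the problem of \cite{LLW} for the data $(\Lambda\theta,\Lambda\Sigma\Lambda,\Lambda R)$, which again satisfy Assumption \ref{as}. All notions defined below are preserved by this map.
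\end{remark}

Put $D=\Sigma^{-1}$. The \emph{cost} of an absolutely continuous $\psi$ on $[0,t]$ is $\frac12\int_0^t|\dot\psi-\theta|_D^2\,ds$. Let $\mathcal I(u,u')$ be the infimum of the cost over all $t$ and $\psi$ with $\psi(0)=u$ and $\Gamma(\psi)(t)=u'$, and let
\[
\gamma=\inf_{u\in B}\mathcal I(0,u).
\]
By \cite[Theorem 3.1 and Proposition 5.1]{LLW}, $p_n=e^{-\gamma n+o(n)}$ for the SRBM, and for the Euler scheme if $\Delta(n)\to0$. We use this fact only to interpret our bounds.

\begin{definition}[\cite{DD09,LLW}]
A continuous $\bar T:\RR^d_+\to\RR$ is a subsolution if $\bar T\le0$ on $B$ and $\bar T(u)-\bar T(u')\le\mathcal I(u,u')$ for all $u,u'\notin\{0\}\cup B$.
\end{definition}

The \emph{level function} of a subsolution is $h=-\bar T$. We measure its complexity in two ways.

\begin{definition}
A function $h:\RR^d_+\to\RR$ has at most $j$ convex pieces if each set $\{h\le t\}$ is a union of at most $j$ convex sets.
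\end{definition}

A minimum of $j$ convex functions has at most $j$ convex pieces. The level functions of \cite[Section 4.2]{LLW} are nondecreasing and have one.

\begin{definition}[\cite{Pud}]
A monotone real circuit is a finite sequence of gates, each of which applies an arbitrary nondecreasing function $\RR^2\to\RR$ to two inputs or earlier gates. Its value is that of the last gate.
\end{definition}

On $\RR^d_+$ a weighted $L^p$ norm needs $O(d)$ gates. The minimum, maximum or exponentially smoothed minimum of $j$ affine functions with nonnegative slopes needs $O(jd)$. A feedforward neural network with nonnegative weights and nondecreasing activations needs a bounded number of gates per connection.

\section{Large deviation estimates along routes}\label{sec:LD}
A \emph{route} is a pair of continuous, piecewise linear paths $\psi$ and $\phi=\Gamma(\psi)$ on an interval $[0,t_1]$, with $\phi(t)\neq0$ for $t>0$. We refer to it by $\phi$, and its cost is the cost of $\psi$. Routes can be concatenated. Any straight segment in the orthant that avoids the origin after time zero is a route, with $\psi=\phi$.

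The next lemma is a standard consequence of Schilder's theorem, except that the start near $A_n$ needs some care.

\begin{lemma}\label{lem:tube}
Let $\phi$ be a route on $[0,t_1]$ with cost less than $b$.
\begin{itemize}
\item[\rm(i)] If $\phi(0)=0$ and $\phi$ avoids $B$, then for each $r>0$ and all large $n$,
\[
\PP\big(\|Z_n-\phi\|_{t_1}\le r,\ \tau_n>t_1\big)\ge e^{-nb}.
\]
\item[\rm(ii)] If $\phi(0)\ne0$ and $\phi(t_1)\in B$, then there is $r>0$ such that, for all large $n$, $p_n(u)\ge e^{-nb}$ whenever $u\in\RR^d_+$ and $\|u-\phi(0)\|\le r$.
\end{itemize}
\end{lemma}

\section{Variational problems}\label{sec:vp}

\subsection{Rule systems}
A \emph{rule system} has a finite set $V$ of nodes. Some nodes are \emph{literals}, which come in complementary pairs $\{i,\bar i\}$. Every other node $g$ is \emph{derived} and has a nonempty list of \emph{rules}, with repetitions allowed. Each rule is a nonempty subset of $V$. Write $i\to g$ if $i$ belongs to a rule of $g$. This relation is required to be acyclic, and the descendants of a node are the nodes reached from it by one or more arrows. For a literal $i$, let $V_i$ consist of $\bar i$ and all descendants of $i$ or $\bar i$.

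An \emph{assignment} makes one literal of each pair true and the other false. A derived node is then true exactly when all members of one of its rules are true. We require two further pieces of data:
\begin{itemize}
\item a derived node $o$, the \emph{output}, which is false under every assignment;
\item a set $W\subset V\setminus\{o\}$ of \emph{marked} nodes, none a descendant of another.
\end{itemize}

A \emph{plan} is a finite sequence of steps in $\RR^V_+$. A step of length $t>0$ has one of the forms
\[
\begin{array}{ll}
y\mapsto y+te_i, & \mbox{where $i$ is a literal and $y$ vanishes on $V_i$},\\[2pt]
y\mapsto y+t(e_g-\one_C), & \mbox{where $C$ is a rule of $g$ and $y\ge t\one_C$}.
\end{array}
\]
The length of a plan is the sum of the lengths of its steps. A positive multiple of a plan is a plan.

\begin{definition}
A set $S\subset W$ is safe if there is a plan from $0$ to $\one_S$. A set $S'\subset W$ is critical if there is a plan from $\one_{S'}$ to $e_o$ and $S'\setminus\{i\}$ is safe for some $i\in S'$.
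\end{definition}

Let $N$ be the number of nodes, and let $q$ be the number of literals plus the number of rules. The \emph{dimension} of the system is $d=q+N$. Repeating a rule raises $d$ by one and does not affect truth values or plans. We will use two systems.

\medskip\noindent{\bf The pair system.} For $d\ge6$ put $k=\lfloor(d-1)/5\rfloor$. The literals are $a_l,\bar a_l$, $1\le l\le k$, and all are marked. The only derived node is $o$, with the $k$ rules $\{a_l,\bar a_l\}$. This gives dimension $5k+1$, and we repeat a rule to reach $d$.

\medskip\noindent{\bf The clique system.} For large $d$ put
\[
\nu=\lfloor(d/5)^{1/4}\rfloor,\qquad k_\nu=\big\lfloor\tfrac18(\nu/\log_2\nu)^{2/3}\big\rfloor.
\]
A \emph{block} is a group of $\lceil\log_2\nu\rceil$ pairs of literals. A \emph{word} of a block contains one literal from each pair, so there are between $\nu$ and $2\nu$ words. For each vertex $v\in\{1,\dots,\nu\}$ take a color block, with a map from its words onto $k_\nu-1$ colors. For each $l\le k_\nu$ take a pointer block, with a map from its words onto the vertices. The derived nodes are the following.
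\begin{itemize}
\item For each edge $\{v,v'\}$ of the complete graph, a marked node $g_{vv'}$. Its rules are the unions of two words, from the color blocks of $v$ and $v'$, that have different colors.
\item For each $l<l'\le k_\nu$, a node $g^{ll'}$. For every two words of the pointer blocks $l$ and $l'$ that point to distinct vertices $v$ and $v'$, it has a rule consisting of the literals of these words and $g_{vv'}$.
\item The output $o$, whose only rule is the set of all $g^{ll'}$.
\end{itemize}
If $o$ were true, then $k_\nu$ vertices would have distinct colors, which is impossible. There are at most $4\nu^4$ rules and $O(\nu^2)$ nodes, so the dimension is at most $5\nu^4\le d$. Again we repeat a rule to reach $d$.

\subsection{The SRBM of a rule system}
Fix a rule system and a parameter $K\ge8d^2$, and set
\[
M=K^2,\qquad L=4NM,\qquad \mu=\frac1{KL}.
\]
Let $F$ be the $N\times q$ matrix with columns $f_1,\dots,f_q$ given by
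\[
e_i-M\one_{V_i}\ \mbox{ for each literal $i$},\qquad e_g-\one_C\ \mbox{ for each rule $C$ of each node $g$}.
\]
Its entries lie in $[-M,1]$. Every node belongs to some $V_i$, so
\begin{equation}\label{sumf}
f_1+\dots+f_q\le(q-M)\one.
\end{equation}
Let $Q$ be the nilpotent $N\times N$ matrix with $Q_{gi}=1$ if $i\to g$ and $Q_{gi}=0$ otherwise. Let $\Pi=\II-q^{-1}\one\one^T$ on $\RR^q$. Put $\rho_i=1$ for $i\in W$ and $\rho_i=1/K$ for $i\in V\setminus W$.

States are written $u=(x,y)\in\RR^q_+\times\RR^V_+$, and $y$ is identified with $(0,y)$. Define
\begin{equation}\label{data}
\begin{gathered}
R=\begin{bmatrix}\Pi+(\mu/K)\II&0\\ F(\II-\Pi)&\II-MQ\end{bmatrix},\qquad
G=\begin{bmatrix}-\Pi\\ F\Pi\end{bmatrix},\qquad \theta=-(\mu\one,\rho),\\
\Sigma=K^2GG^T+\Sigma_0,\qquad \Sigma_0=\mathrm{diag}\big((\mu/L)\one,\,2\rho\big).
\end{gathered}
\end{equation}
The function $\ell$ has coefficient $1$ on $y_o$ and $1/M$ on every other coordinate. By \eqref{sumf} the off-diagonal entries of $R$ are nonpositive, and its eigenvalues are $\mu/K$, $1+\mu/K$ and $1$. Hence Assumption \ref{as} holds.

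The construction rests on the identity
\begin{equation}\label{key}
Ge_j+R_j=\big((\mu/K)e_j,\ f_j\big),\qquad 1\le j\le q.
\end{equation}
Informally, the noise is large in the direction $Ge_j$. At $x=0$ such a fluctuation presses on the $j$th face, and the net effect is to move $y$ by $f_j$. The opposite fluctuation is just as likely, but it presses on the other faces and does not undo the move. The upper left block of $R$ is nearly singular, which makes it expensive to move $x$ away from zero.

\begin{lemma}\label{lem:routes}\hfill
\begin{itemize}
\item[\rm(i)] A plan of length $t$ is traced by a route with $x=0$ and cost at most $Nt/K$.
\item[\rm(ii)] If $i\in S\subset W$, the segment from $2\cdot\one_{S\setminus\{i\}}$ to $\one_S$ is traced by a route with cost at most $1+d/K$.
\end{itemize}
\end{lemma}

\subsection{An explicit subsolution}
We next show that there is no cheap way from $0$ to $B$. Call $U\subset V$ \emph{closed} if $i\to g$ and $g\in U$ imply $i\in U$. An assignment $\omega$ is \emph{admissible} for $U$ if every literal $i\in U$ with $\bar i\notin U$ is true. For such $U$ and $\omega$ put
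\[
\zeta^{U,\omega}_i=\begin{cases}1,& i\in U\mbox{ and $i$ is false},\\ 1/M,& i\in U\mbox{ and $i$ is true},\\ 0,& i\notin U.\end{cases}
\]
For $v\in\RR^V$, let $\Phi_U(v)$ be the minimum of $\langle\zeta^{U,\omega},v\rangle$ over admissible $\omega$, and let $\Phi(v)$ be the maximum of $\Phi_U(v)$ over closed $U$. Define
\begin{equation}\label{T}
T(x,y)=\Phi\big(y+Fx-\langle\one,x\rangle\one\big)+L\langle\one,x\rangle.
\end{equation}

\begin{proposition}\label{prop:T}
We have $T(0)=0$, $T\ge\ell$, and $T(u')-T(u)\le\mathcal I(u,u')$ for all $u,u'\in\RR^d_+$. Hence $1-T$ is a subsolution and $\gamma\ge1$.
\end{proposition}

\subsection{Lower bounds for subsolutions}
Since $\gamma\ge1$ and $K$ can be arbitrarily large in a fixed dimension, the next two theorems make $\bar T(0)/\gamma$ as small as we wish on the classes concerned.

\begin{theorem}\label{th:pair}
Let $d\ge6$, $k=\lfloor(d-1)/5\rfloor$ and $K\ge8d^2$. The SRBM of the pair system has $1\le\gamma\le1+4d/K$, and the following hold.
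\begin{itemize}
\item[\rm(i)] If $\bar T$ is a subsolution and $-\bar T$ has at most $2^k-1$ convex pieces, then $\bar T(0)\le(2k+1)^2/K$.
\item[\rm(ii)] The function $T$ is the minimum of $2^k$ monotone norms. Thus $2^k$ pieces suffice for a subsolution with value $1$ at the origin.
\end{itemize}
\end{theorem}

Part (i) does not assume monotonicity. In the pair system $T$ has many pieces, but it still has a short formula in terms of sums, minima and maxima; see \eqref{Phipair}. The clique system excludes such formulas as well.

\begin{theorem}\label{th:clique}
There is $d_0$ such that for each $d\ge d_0$ the following holds, with a constant $c=c(d)$ and for all large $K$. If $\bar T$ is a subsolution for the SRBM of the clique system, and $-\bar T$ is computed by a monotone real circuit with at most $\exp(d^{1/13})$ gates, then $\bar T(0)\le c/K$.
\end{theorem}

This theorem and the results of the next section rest on a common property. We say that $h$ \emph{separates} a rule system if, for some $\beta>0$ and $r\ge0$,
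\begin{equation}\label{sep}
h(2\beta\one_S+r\ee)<h(\beta\one_{S'}+r\ee)\qquad\mbox{for all safe $S$ and all critical $S'$.}
\end{equation}

\begin{lemma}\label{lem:sep}\hfill
\begin{itemize}
\item[\rm(i)] No nondecreasing function with at most $2^k-1$ convex pieces separates the pair system.
\item[\rm(ii)] For $d\ge d_0$, no monotone real circuit with at most $\exp(d^{1/13})$ gates separates the clique system.
\end{itemize}
\end{lemma}

\section{Splitting algorithms for SRBMs}\label{sec:split}
A bound on subsolutions does not by itself limit splitting. One could keep the level sets of a norm and space them unevenly, or accept exponentially many particles in exchange for a smaller variance. We now show that these options do not help.

\subsection{A class of splitting schemes}
Consider particles that start at $z/n$, move according to the law of $Z_n$, may branch or be removed, and stop on reaching $A_n\cup B$. Each particle carries the path of its ancestors. The estimator $s_n$ is a sum of nonnegative weights over the particles stopped in $B$, and $w_n$ denotes the expected total number of particles. For a measurable set $E$ of paths on $[0,t]$ that avoid $A_n\cup B$, let $\mathcal N(E)$ count the particles present at time $t$ whose path lies in $E$. We also write $E$ for the event that $Z_n|_{[0,t]}\in E$.

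\begin{definition}\label{def:scheme}
The scheme is driven by $h$ if there is a positive Borel function $m_n$, which is a nondecreasing function of $h$, such that for all $t$ and $E$ as above:
\begin{itemize}
\item[\rm(S1)] $\EE[m_n(Z_n(t));E]\le\EE\,\mathcal N(E)\le\EE[\sup_{s\le t}m_n(Z_n(s));E]$;
\item[\rm(S2)] the particles stopped in $B$ whose paths begin with a path in $E$ have expected total weight $\PP(E,\ Z_n(\tau_n)\in B)$.
\end{itemize}
\end{definition}

Both algorithms considered in \cite{LLW} are of this kind. Take a continuous $h$, finitely many thresholds $h(z/n)<h_1<h_2<\cdots$ and integers $r_j\ge1$, and put
\[
m_n(u)=\prod_{j:\,h_j\le h(u)}r_j.
\]
In ordinary splitting, a particle is replaced by $r_j$ particles when its path first reaches $h_j$. The number of lineages that can follow a given path up to time $t$ is then $\sup_{s\le t}m_n(Z_n(s))$.

In RESTART, run on the Euler scheme, each upcrossing of $h_j$ creates $r_j-1$ copies with label $j$, which are removed when they fall below $h_j$. The initial particle has label $0$. By induction on the steps, whenever the path is at or above $h_j$, exactly $r_1\cdots r_j$ of its lineages have label at most $j$. So the number of lineages is $m_n(Z_n(t))$.

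In both cases each lineage moves with the law of $Z_n$, and the weight is the reciprocal of the number of lineages. This gives (S1) and (S2). Standard Monte Carlo is the case $m_n=1$.

\subsection{Lower bounds on the effort}
\begin{proposition}\label{prop:alg}
For each rule system there is a constant $c$ such that, for every large $K$, the following holds for some $n_0$. If $n\ge n_0$ and a scheme driven by a nondecreasing $h$ has $w_n\EE[s_n^2]<e^{-n(1+c/K)}$, then $h$ separates the system.
\end{proposition}

\begin{theorem}\label{th:alg}
Fix $\delta>0$ and consider either of the following cases.
\begin{itemize}
\item[\rm(a)] $d\ge6$, and $\mathcal H$ is the class of nondecreasing functions with at most $2^{\lfloor(d-1)/5\rfloor}-1$ convex pieces.
\item[\rm(b)] $d\ge d_0$, and $\mathcal H$ is the class of functions computed by monotone real circuits with at most $\exp(d^{1/13})$ gates.
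\end{itemize}
There is a $d$-dimensional SRBM satisfying Assumption \ref{as} with the following property for $\ell(u)=\sum_iu_i$. For each $\epsilon$ and $z$ there is $n_0$ such that, for $n\ge n_0$, every scheme driven by a function in $\mathcal H$ satisfies
\[
w_n\,\EE[s_n^2]\ge e^{-(1+\delta)\gamma n}.
\]
\end{theorem}

The level function, the thresholds and the offspring numbers may all depend on $n$ and on the SRBM.

To interpret the bound, average independent copies of $s_n$ until the relative variance is at most one. At least $\max\{1,\mathrm{Var}(s_n)/p_n^2\}\ge\EE[s_n^2]/(2p_n^2)$ copies are needed. Since $p_n=e^{-\gamma n+o(n)}$, the expected total number of particles is at least $p_n^{-(1-\delta)+o(1)}$. Standard Monte Carlo needs about $p_n^{-1}$.

\section{A six-dimensional example}\label{sec:ex}
For $d=6$ the pair system has the nodes $a,\bar a,o$. The SRBM is given by \eqref{data} with $K\ge288$, $M=K^2$, $L=12K^2$, $\mu=1/(12K^3)$, $\rho=(1,1,1/K)$ and
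\[
F=\begin{bmatrix}1&-M&-1\\-M&1&-1\\-M&-M&1\end{bmatrix},\qquad
\II-MQ=\begin{bmatrix}1&0&0\\0&1&0\\-M&-M&1\end{bmatrix}.
\]
Lemma \ref{lem:routes} and Proposition \ref{prop:T} give the following costs.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
From & To & Minimal cost\\ \hline
$0$ & $2e_a$ & at most $6/K$\\ \hline
$0$ & $2e_{\bar a}$ & at most $6/K$\\ \hline
$0$ & $e_a+e_{\bar a}$ & between $1$ and $1+12/K$\\ \hline
$e_a+e_{\bar a}$ & $B$ & at most $3/K$\\ \hline
\end{tabular}
\end{center}
Almost all the difficulty lies in reaching the midpoint of two points that are themselves easy to reach. A convex level function ranks the midpoint no higher than one of the two endpoints. Hence any splitting that helps particles toward the midpoint also multiplies the many particles that reach that endpoint. Every subsolution built from a norm has $\bar T(0)\le9/K$, while a minimum of two norms has $\bar T(0)=1\ge\gamma-15/K$.

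\section{Discussion}\label{sec:disc}
The obstruction concerns the form of the level function. Each of our SRBMs has the explicit subsolution $1-T$, which by Lemma \ref{lem:routes} is nearly optimal for large $K$. What fails is the hope that a norm, or a short monotone formula, always captures a fixed part of the exponent.

The examples depend on $\delta$ and become ill-conditioned as $\delta\to0$. Some dependence on $\delta$ is unavoidable, since \cite{LLW} obtains a positive saving for each fixed SRBM. Theorem \ref{th:alg} uses the second moment criterion of \cite{DD09,LLW}. It does not cover adaptively chosen levels or level functions that fail to be nondecreasing, and we prove no bound for circuits that may use subtraction. We have not optimized the exponent $1/13$. We do not know whether the best norm always saves a fixed fraction of $\gamma$ in dimensions three, four and five.

\section{Proofs}\label{sec:proofs}

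\subsection{Proofs for Section \ref{sec:LD}}

{\bf Proof of Lemma \ref{lem:tube}.} (i) Let $b_0<b$ be the cost of the route, and let $u\ge0$ be the initial velocity of $\phi$. Choose $\epsilon'>0$ with $\kappa\epsilon'\ell(\ee)<\ell(z)-\epsilon$. Take $t_0>0$ so small that $\phi(t)=tu$ on $[0,t_0]$. For $r'>0$ consider the independent events
\begin{align*}
E_1&=\{\|\xi_n(t)-tu\|\le\epsilon'/n\mbox{ for }t\le t_0\},\\
E_2&=\{\|\xi_n(t)-\xi_n(t_0)-\psi(t)+\psi(t_0)\|<r'\mbox{ for }t_0\le t\le t_1\}.
\end{align*}
The event $E_1$ asks a Brownian motion with constant drift to stay in a fixed cube for time $nt_0$. So $\PP(E_1)\ge C^{-1}e^{-Cnt_0}$, with $C$ independent of $n$ and $t_0$. Schilder's theorem gives $\PP(E_2)\ge e^{-nb_0-o(n)}$. Fix $t_0$ with $b_0+Ct_0<b$. Then $\PP(E_1\cap E_2)\ge e^{-nb}$ for large $n$.

The path $z/n+[t]_nu$ lies in the orthant and is fixed by $\Gamma$. On $E_1$, \eqref{lip} therefore gives $\ell(Z_n(t))>\epsilon/n$ for $t\le t_0$.

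Let $\tilde\psi=\phi$ on $[0,t_0]$ and $\tilde\psi=\phi(t_0)+\psi-\psi(t_0)$ afterwards, so that $\Gamma(\tilde\psi)=\phi$. This path is Lipschitz and $|[t]_n-t|\le1/n$. Hence \eqref{lip} gives $\|Z_n-\phi\|_{t_1}\le\kappa r'+O(1/n)$ on $E_1\cap E_2$. Finally, $\ell(\phi)$ is bounded away from $1$ on $[0,t_1]$ and away from $0$ on $[t_0,t_1]$. The claim follows by taking $r'$ small.

(ii) Append a short straight segment, so that $\ell(\phi(t_1))>1$ and the cost is still below $b$. Suppose that $\|Z_n(0)-\phi(0)\|\le r$ and $\|\xi_n-\psi+\psi(0)\|_{t_1}<r$. Then $\|Z_n-\phi\|_{t_1}\le2\kappa r+O(1/n)$. Since $\ell(\phi)$ is bounded away from $0$, for small $r$ and large $n$ this forces $Z_n$ into $B$ before $A_n$. Schilder's theorem completes the proof. \qed

\subsection{Proofs for Section \ref{sec:vp}}

{\bf Proof of Lemma \ref{lem:routes}.} We have $\Sigma=AA^T$ for $A=[KG\ \ \Sigma_0^{1/2}]$, and $A^TDA$ is an orthogonal projection. Hence, for $\alpha\in\RR^q$ and $u\in\RR^d$,
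\begin{equation}\label{Dbound}
|KG\alpha+u|_D^2\le|\alpha|^2+|u|^2_{\Sigma_0^{-1}}.
\end{equation}
Also, for $S\subset V$, the vector $(\II-MQ)^{-1}\one_S=\sum_{j\ge0}M^jQ^j\one_S$ is nonnegative and is supported on $S$ and its descendants.

(i) Consider one step of length $t$, and let $f_j$ be the column of $F$ that belongs to its literal or rule. For time $t/K$ take
\[
\dot\psi=KGe_j-(\mu e_j,0),\qquad \dot\eta=K(e_j,\lambda),
\]
where $\lambda=0$ for a rule and $\lambda=M(\II-MQ)^{-1}\one_{V_i}$ for a literal $i$. By \eqref{key},
\[
\dot\psi+R\dot\eta=K\big(0,\ f_j+(\II-MQ)\lambda\big).
\]
This equals $K(0,e_g-\one_C)$ for a rule and $K(0,e_i)$ for a literal, so the step is traced. The regulator acts only on $x_j$ and, for a literal, on $V_i$. These coordinates vanish throughout the step, so we have a solution of the Skorokhod problem. One coordinate is strictly increasing, so the path avoids the origin after its start.

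Since $\dot\psi-\theta=KGe_j+(\mu(\one-e_j),\rho)$, \eqref{Dbound} gives
\[
|\dot\psi-\theta|_D^2\le1+q\mu L+\tfrac12\textstyle\sum_i\rho_i\le1+q/K+N/2\le2N.
\]
The step therefore costs at most $Nt/K$.

(ii) For one unit of time take
\[
\dot\psi=(0,\,2e_i-\one_W),\qquad\dot\eta=\big(0,\,(\II-MQ)^{-1}\one_{W\setminus S}\big).
\]
The resulting velocity is $(0,2e_i-\one_S)$, as required. No marked node descends from another, so the regulator acts only outside $S$, where the path vanishes. Here $\dot\psi-\theta=(\mu\one,\,2e_i+K^{-1}\one_{V\setminus W})$. By \eqref{Dbound} the cost is at most $\frac12\big(q/K+2+N/(2K)\big)\le1+d/K$. \qed

\bigskip\noindent
{\bf Proof of Proposition \ref{prop:T}.} The proof has three steps.

\medskip\noindent\emph{Step 1. For each $v\in\RR^V$ there is $\zeta=\zeta^{U,\omega}$, with $U$ closed and $\omega$ admissible, such that $\Phi(v)=\langle\zeta,v\rangle$ and}
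\begin{align}
\langle\zeta,f_j\rangle&\le1/M\qquad\mbox{for all }j,\label{z1}\\
\zeta_i-M\sum_{g:\,i\to g}\zeta_g&\le0\qquad\quad\ \mbox{whenever }v_i\le0.\label{z2}
\end{align}
Among the closed sets that maximize $\Phi_U(v)$, choose $U$ minimal under inclusion. Let $\omega$ attain $\Phi_U(v)$.

For the column of a literal $i$ we have $\langle\zeta,f_j\rangle\le\zeta_i-M\zeta_{\bar i}$. If $\zeta_i\le1/M$, this gives \eqref{z1}. Otherwise $i\in U$ is false, so $\bar i\in U$ by admissibility, and the right side is zero.

For the column of a rule $C$ of $g$ we have $\langle\zeta,f_j\rangle=\zeta_g-\sum_{i\in C}\zeta_i$. This is nonpositive if $g\notin U$. If $g\in U$, then $C\subset U$, so the sum is at least $1/M$. It is at least $1$ when $g$ is false, because $C$ then has a false member. This proves \eqref{z1}.

Inequality \eqref{z2} is clear if $i\notin U$, or if $i\to g$ for some $g\in U$. Suppose that neither holds and that $v_i\le0$. Then $U'=U\setminus\{i\}$ is closed. Let $\omega'$ attain $\Phi_{U'}(v)$. If $i$ is a literal with $\bar i\notin U$, obtain $\omega''$ from $\omega'$ by making $i$ true. This changes no truth value in $U'$, since $U'$ is closed and contains neither $i$ nor $\bar i$. In all other cases put $\omega''=\omega'$. Then $\omega''$ is admissible for $U$, and
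\[
\Phi_U(v)\le\langle\zeta^{U,\omega''},v\rangle=\Phi_{U'}(v)+\zeta_i^{U,\omega''}v_i\le\Phi_{U'}(v).
\]
This contradicts the minimality of $U$.

\medskip\noindent\emph{Step 2. Let $H(\chi)=\frac12\langle\chi,\Sigma\chi\rangle+\langle\theta,\chi\rangle$. There is a finite set of vectors that contains, for each $u\in\RR^d_+$, a vector $\chi$ with}
\begin{equation}\label{cert}
T(u)=\langle\chi,u\rangle,\qquad H(\chi)\le0,\qquad\langle\chi,R_j\rangle\le0\ \mbox{ whenever }u_j=0.
\end{equation}
Write $u=(x,y)$ and $v=y+Fx-\langle\one,x\rangle\one$. The entries of $F$ are at most $1$, so $v\le y$. For any $\zeta\in[0,1]^V$,
\begin{equation}\label{alpha}
\begin{gathered}
\langle\zeta,v\rangle+L\langle\one,x\rangle=\langle\alpha,x\rangle+\langle\zeta,y\rangle,\quad\mbox{where}\\
\alpha=(L-\langle\one,\zeta\rangle)\one+F^T\zeta\quad\mbox{and}\quad L-N(M+1)\le\alpha_j\le L.
\end{gathered}
\end{equation}
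Take $\zeta$ from Step 1. If $x=0$ and $\zeta=0$, then $\chi=0$ satisfies \eqref{cert}. Otherwise we select an index $j_0\le q$ as follows. If $x\ne0$, choose it with $x_{j_0}>0$. If $x=0$ and $\zeta\neq0$, then \eqref{sumf} gives $\sum_j\langle\zeta,f_j\rangle\le(q-M)/M\le-1/2$, and we choose it with $\langle\zeta,f_{j_0}\rangle\le-1/(2q)$. Put
\[
J=\{j\ne j_0:x_j=0\},\qquad\sigma=2q/M,\qquad\alpha'=\alpha-\sigma\one_J,\qquad\chi=(\alpha',\zeta).
\]
Only finitely many vectors $\chi$ arise in this way. Since $x$ vanishes on $J$, we have $T(u)=\langle\chi,u\rangle$. Moreover $L/2\le\alpha_j'\le L$, and since $\Pi\one=0$,
\[
G^T\chi=\Pi(F^T\zeta-\alpha')=\sigma\Pi\one_J.
\]
It follows that
\begin{align*}
H(\chi)&=\frac{K^2}2|G^T\chi|^2+\mu\sum_{j\le q}\alpha_j'\Big(\frac{\alpha_j'}{2L}-1\Big)+\sum_{i\in V}\rho_i(\zeta_i^2-\zeta_i)\\
&\le\frac{2q^3}{K^2}-\frac q{4K}\le0,
\end{align*}
because $K\ge8q^2$.

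It remains to check the boundary inequalities. If $y_i=0$, then $v_i\le0$, and the required inequality is \eqref{z2}. For $j\le q$, \eqref{key} and the identity $\mu L/K=1/M$ give
\[
\langle\chi,R_j\rangle\le\frac1M+\langle\zeta,f_j\rangle-\sigma(\Pi\one_J)_j.
\]
If $j\in J$, then $(\Pi\one_J)_j\ge1/q$ because $j_0\notin J$, and the right side is nonpositive by \eqref{z1}. The index $j_0$ matters only when $x=0$. In that case the right side is at most $(1+2q)/M-1/(2q)\le0$. This proves \eqref{cert}.

\medskip\noindent\emph{Step 3. Integration along a path.}
Let $\psi$ be absolutely continuous. By \eqref{lip}, so are $\phi=\Gamma(\psi)$ and $\eta=R^{-1}(\phi-\psi)$. Since $T$ is Lipschitz, so is $T(\phi)-\langle\chi,\phi\rangle$ for each of the finitely many $\chi$. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Also, for almost every $t$, $\dot\eta(t)\ge0$, and $\dot\eta_j(t)=0$ unless $\phi_j(t)=0$. Taking $\chi$ from \eqref{cert} at $u=\phi(t)$, we obtain for almost every $t$
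\[
\frac d{dt}T(\phi)=\langle\chi,\dot\psi+R\dot\eta\rangle\le\langle\chi,\dot\psi\rangle\le\frac12|\dot\psi-\theta|_D^2+H(\chi)\le\frac12|\dot\psi-\theta|_D^2.
\]
Integrating gives $T(u')-T(u)\le\mathcal I(u,u')$.

Finally, $\Phi\ge\Phi_V$. Every $\zeta^{V,\omega}$ has entries at least $1/M$, and its entry at $o$ is $1$ because $o$ is always false. By \eqref{alpha}, $T\ge\ell$. Since $T(0)=0$, the remaining assertions follow. \qed

\bigskip
We will use the following consequence twice.

\begin{lemma}\label{lem:sub}
Let $\bar T$ be a subsolution, and consider a plan of length $t<K/N$.
\begin{itemize}
\item[\rm(i)] If the plan goes from $0$ to $y$, then $\bar T(y)\ge\bar T(0)-Nt/K$.
\item[\rm(ii)] If it goes from $y\ne0$ to a point of $B$, then $\bar T(y)\le Nt/K$.
\end{itemize}
\end{lemma}
{\bf Proof.} Use the route $\phi$ of Lemma \ref{lem:routes}(i). In case (i) it avoids $B$, since $\ell\le T\le Nt/K<1$ along it. Apply the subsolution inequality to $\phi(s)$ and $y$, and let $s\downarrow0$. In case (ii) we may assume $y\notin B$. Apply the inequality to $y$ and $\phi(s)$, and let $s$ increase to the time of first entry into $B$. \qed

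\bigskip\noindent
{\bf Proof of Theorem \ref{th:pair}.} The route through $0$, $2e_{\bar a_1}$, $e_{a_1}+e_{\bar a_1}$ and $e_o$ costs at most $1+(3N+d)/K$ by Lemma \ref{lem:routes}. With Proposition \ref{prop:T} this gives the bounds on $\gamma$.

(i) There are $2^k$ sets $S$ that contain exactly one literal of each pair. For each of them there is a plan of length $2k$ from $0$ to $2\cdot\one_S$. By Lemma \ref{lem:sub}(i), all these points lie in $\{\bar T\ge\bar T(0)-2kN/K\}$. This set is a union of fewer than $2^k$ convex sets, so it contains a midpoint $y=\one_{S_1}+\one_{S_2}$ with $S_1\ne S_2$. For some $l$ we have $y_{a_l}=y_{\bar a_l}=1$, and one step of length $1$ leads from $y$ into $B$. By Lemma \ref{lem:sub}(ii), $\bar T(y)\le N/K$. Hence $\bar T(0)\le(2k+1)N/K$, and $N=2k+1$.

(ii) The closed sets are $V$ and the sets of literals. Put
\[
\varphi_l=\min\{v_{a_l}+v_{\bar a_l}/M,\ v_{\bar a_l}+v_{a_l}/M\}.
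\]
The definition of $\Phi$ becomes
\begin{equation}\label{Phipair}
\Phi(v)=\max\Big\{\sum_{l}\max\{0,\,v_{a_l}/M,\,v_{\bar a_l}/M,\,\varphi_l\},\ \ v_o+\sum_l\varphi_l\Big\}.
\end{equation}
This expression is nondecreasing in each $\varphi_l$. So $T$ is the minimum of the $2^k$ functions $T_j$ obtained by replacing each $\varphi_l$ with one of its two linear forms. By \eqref{alpha}, each $T_j$ is a maximum of linear functions with nonnegative coefficients. Also $T_j\ge T\ge\ell$. Therefore $u\mapsto T_j(|u_1|,\dots,|u_d|)$ is a monotone norm. \qed

\bigskip
The next proof uses Pudl\'ak's extension to real circuits of the clique lower bound of Razborov and of Alon and Boppana \cite{AB}. We quote it in the form given in \cite[Theorem 2]{GP}.

\begin{theorem}[\cite{Pud}]\label{th:pud}
There is $c_1>0$ such that the following holds for large $\nu$. Suppose that a monotone real circuit takes as inputs the edge indicators of a graph on $\nu$ vertices. Suppose that it returns $1$ on all graphs that contain a $k_\nu$-clique, and $0$ on all $(k_\nu-1)$-colorable graphs. Then it has at least $2^{c_1(\nu/\log_2\nu)^{1/3}}$ gates.
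\end{theorem}

\noindent
{\bf Proof of Lemma \ref{lem:sep}.} Suppose that \eqref{sep} holds, and let $h_*$ be the maximum of its left side over safe sets.

(i) Sets with at most one literal from each pair are safe, and the sets $\{a_l,\bar a_l\}$ are critical. As in the proof of Theorem \ref{th:pair}(i), $\{h\le h_*\}$ contains a point $\beta(\one_{S_1}+\one_{S_2})+r\ee$ for which $S_1\cup S_2$ contains a critical set $S'$. Since $h$ is nondecreasing, $h(\beta\one_{S'}+r\ee)\le h_*$. This contradicts \eqref{sep}.

(ii) Identify subsets of $W$ with graphs. Every $(k_\nu-1)$-colorable graph $S$ is safe. Indeed, choose for each vertex a word representing its color, and raise each literal of that word to the degree of the vertex. These steps are allowed, because all derived nodes and all complementary literals are still zero. Then apply the corresponding rule of each edge of $S$ with length $1$. The result is $\one_S$.

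The edge set $S'$ of a $k_\nu$-clique is critical. To see this, choose words of the pointer blocks that point to its $k_\nu$ vertices. Starting from $\one_{S'}$, raise their literals to $k_\nu-1$. This is allowed because no marked node descends from a pointer literal. Apply the corresponding rule of each $g^{ll'}$, and then the rule of $o$, each with length $1$. The result is $e_o$. Moreover, $S'$ with one edge removed is $(k_\nu-1)$-colorable, hence safe.

Now consider the function that returns $1$ on a graph $S$ if $h(2\beta\one_S+r\ee)>h_*$, and $0$ otherwise. It vanishes on $(k_\nu-1)$-colorable graphs. By \eqref{sep} and monotonicity, it equals $1$ on graphs containing a $k_\nu$-clique. A monotone real circuit for $h$ yields one for this function with at most $d+1$ further gates, one for each input of $h$ and one for the threshold. Since $\nu=\lfloor(d/5)^{1/4}\rfloor$, the bound of Theorem \ref{th:pud} exceeds $\exp(d^{1/13})+d+1$ once $d$ is at least an absolute constant $d_0$. \qed

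\bigskip\noindent
{\bf Proof of Theorem \ref{th:clique}.} Fix a plan from $0$ to $2\cdot\one_S$ for each safe $S$, and one from $\one_{S'}$ to $e_o$ for each critical $S'$. Their lengths are bounded by some $t$ that does not depend on $K$. Let $K>Nt$ and suppose that $\bar T(0)>2Nt/K$. Lemma \ref{lem:sub} gives
\[
\bar T(2\cdot\one_S)>Nt/K\ge\bar T(\one_{S'}).
\]
So $-\bar T$ separates the system with $\beta=1$ and $r=0$, contrary to Lemma \ref{lem:sep}(ii). Take $c=2Nt$. \qed

\subsection{Proofs for Section \ref{sec:split}}

{\bf Proof of Proposition \ref{prop:alg}.} The tradeoff behind this proof is that of \cite{GHSZ}: splitting is costly at states that are easy to reach, and it is needed along every nearly optimal path.

Fix plans from $0$ to $2\cdot\one_S$ and to $4\cdot\one_S$ for each safe $S$, and from $\one_{S'}$ to $e_o$ for each critical $S'$. By Lemma \ref{lem:routes} there is $c_0>d$, independent of $K$, such that all the corresponding routes cost less than $b=c_0/K$. Take $K\ge2c_0$. Let $\mathcal C$ be the compact set covered by those routes that start at $0$. Proposition \ref{prop:T} gives $\ell\le b\le1/2$ on $\mathcal C$.

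Choose $r>0$ so small that
\[
\tfrac32r|\ee-\theta|_D^2<b,\qquad 3r\ell(\ee)<\tfrac12,
\]
and so that, by Lemma \ref{lem:tube}(ii), for large $n$ and every critical $S'$,
\begin{equation}\label{finish}
p_n(u)\ge e^{-nb}\qquad\mbox{whenever }\|u-\one_{S'}\|\le r.
\end{equation}
Below, Lemma \ref{lem:tube} is applied to finitely many routes that do not depend on the scheme. Hence $n_0$ does not depend on the scheme either.

\medskip\noindent\emph{Step 1. The number of particles bounds $m_n$ near $\mathcal C$.}
Let $\mathcal C_0\subset\mathcal C$ be a finite set such that every point of $\mathcal C$ is within $r$ of $\mathcal C_0$ in the norm $\|\cdot\|$. For $u\in\mathcal C_0$, follow one of the chosen routes from $0$ to $u$, and continue with velocity $\ee$ for time $3r$. This route avoids $B$ and costs less than $2b$. Any path within distance $r$ of it ends at a point that is at least $u+2r\ee$. Since $m_n$ is nondecreasing, Lemma \ref{lem:tube}(i) and (S1) give
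\[
w_n\ge m_n(u+2r\ee)\,e^{-2nb}.
\]
By the choice of $\mathcal C_0$ and monotonicity,
\begin{equation}\label{mbar}
m_n(u+r\ee)\le\bar m:=w_ne^{2nb}\qquad\mbox{for all }u\in\mathcal C.
\end{equation}

\medskip\noindent\emph{Step 2. Failure to separate forces a large second moment.}
Suppose that \eqref{sep} fails for $\beta=2$ and this $r$. Since $4\cdot\one_S\in\mathcal C$ for all safe $S$, and $m_n$ is a nondecreasing function of $h$, there is a critical $S'$ with
\begin{equation}\label{mcrit}
m_n(2\cdot\one_{S'}+r\ee)\le\bar m.
\end{equation}
Choose $i\in S'$ such that $S'\setminus\{i\}$ is safe. Let $\phi$, defined on $[0,t_1]$, follow the chosen route from $0$ to $2\cdot\one_{S'\setminus\{i\}}$, and then the segment of Lemma \ref{lem:routes}(ii) to $\one_{S'}$. Its cost is less than $1+2b$. It avoids $B$, since $o\notin W$ gives $\ell\le2N/M<1$ on the last segment.

Let $E$ be the set of paths on $[0,t_1]$ that stay within $r$ of $\phi$ and avoid $A_n\cup B$. Lemma \ref{lem:tube}(i) gives $\PP(E)\ge e^{-n(1+2b)}$. Each point of $\phi$ lies in $\mathcal C$ or is at most $2\cdot\one_{S'}$. By \eqref{mbar} and \eqref{mcrit}, $m_n\le\bar m$ along every path in $E$. Hence (S1) gives
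\[
\PP(\mathcal N(E)\ge1)\le\EE\,\mathcal N(E)\le\bar m\,\PP(E).
\]
A particle counted in (S2) has an ancestor counted in $\mathcal N(E)$. The weights are nonnegative, so (S2), the Markov property at time $[t_1]_n$ and \eqref{finish} give
\[
\EE[s_n;\,\mathcal N(E)\ge1]\ge\PP(E,\ Z_n(\tau_n)\in B)\ge\PP(E)\,e^{-nb}.
\]
By the Cauchy--Schwarz inequality,
\[
\EE[s_n^2]\ge\frac{\PP(E)^2e^{-2nb}}{\bar m\,\PP(E)}\ge\frac{e^{-n(1+6b)}}{w_n}.
\]
The proposition follows with $c=6c_0$. \qed

\bigskip\noindent
{\bf Proof of Theorem \ref{th:alg}.} Use the pair system in case (a) and the clique system in case (b). Take $K$ so large that Proposition \ref{prop:alg} applies and $c/K\le\delta$. This choice does not involve $\epsilon$ or $z$. Every $h\in\mathcal H$ is nondecreasing and, by Lemma \ref{lem:sep}, does not separate the system. Since $\gamma\ge1$, for $n\ge n_0$ we have
\[
w_n\EE[s_n^2]\ge e^{-n(1+c/K)}\ge e^{-(1+\delta)\gamma n}.
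\]
The change of units in Remark \ref{rem:scale} gives the statement for $\ell(u)=\sum_iu_i$. \qed

\end{document}
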